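# Almost-Hermitian Gaussian Matrices: The Fate of a Typical Eigenvalue Is Decided at Weak Non-Hermiticity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $H,A$ be independent $N\times N$ GUE matrices. As $v$ grows from $0$ to $\infty$, each eigenvalue $Z_j(v)$ of $H+ivA$ leads from an eigenvalue $h_j$ of $H$ to an eigenvalue $a_j=\lim Z_j/(iv)$ of $A$. We prove that, with probability tending to one, all but $o(N)$ of these trajectories satisfy
$$\sqrt{1+v^2}\,\mathrm{Re}\,Z_j=h_j+o(1),\qquad v^{-2}\sqrt{1+v^2}\,\mathrm{Im}\,Z_j=a_j+o(1)$$
simultaneously for all $N^{-1/2}\ll v\ll N^{1/2}$. Thus the width with which a typical level leaves the regime of weak non-Hermiticity fixes, to leading order, its whole future. The range of $v$ is optimal, the error in the bulk obeys a power bound, and the pairs $(h_j,a_j)$ fill a disc uniformly. For smooth paths of complex couplings that leave and rejoin the real axis transversally, we show that the limiting permutation of the levels is given by a geometric phase.

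---

Non-Hermitian random matrices serve as models of open and dissipative systems, in which the departure from Hermiticity is a tunable parameter. The basic example is $H+ivA$, with $H$ and $A$ drawn independently from the Gaussian Unitary Ensemble. At $v=1$ this is Ginibre's ensemble [1], and at any fixed $v>0$ the spectrum fills an ellipse [2]. Fyodorov, Khoruzhenko and Sommers [3] computed all correlation functions in the window $v\sim N^{-1/2}$, where Wigner–Dyson statistics turn into Ginibre statistics. Their limit is now known to be universal in several settings [4], and fluctuations at intermediate $v$ have also been described [5].

These results concern one value of $v$ at a time. They do not say what the crossover does to a given eigenvalue, and neither do correlations between the spectra at two parameter values [6]. The trajectories of this crossover were studied numerically by Bohigas, De Carvalho and Pato [7]. Level crossings and monodromy of random families were considered in [8], and trajectories for $A$ of rank one in [9]. The closest prediction is due to Hall and Ho [10, Conjecture 2.5] and concerns a different dynamics, the heat flow of a GUE characteristic polynomial. They proposed that each zero acquires a random vertical velocity and then keeps it.

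Such behaviour is not evident for a matrix. Because eigenvectors are far from orthogonal [11], the velocity of an eigenvalue fluctuates as strongly as its mean. Whenever the path crosses one of the $N(N-1)$ exceptional points of the pencil, two eigenvalues exchange their futures. Moreover, of order $\log N$ dyadic scales separate $v\sim N^{-1/2}$ from $v\sim1$. A law of large numbers at each scale is therefore insufficient: its errors must be summable, with no loss in $N$.

This paper establishes such a law. The main step splits the velocity into a part uncorrelated with the past of the trajectory and a part uncorrelated with its future. This imitates the forward–backward martingale decomposition of Lyons and Zheng [12], although the motion here is deterministic once $H$ and $A$ are drawn.

To state the results, normalize $\mathbb E|H_{ab}|^2=\mathbb E|A_{ab}|^2=1/N$. For a unit vector $\mathbf c\in\mathbb C^2$ put $J=c_1H+c_2A$ and $\tau=c_1^2+c_2^2$. When $|\tau|<1$, define the disc coordinate $w$ of a point $z$, and the effective dimension $n$, by
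$$z=w+\tau\bar w,\qquad n=N(1-|\tau|).\tag{1}$$
The elliptic law says that for fixed $\tau$ the coordinates $w_j$ of the eigenvalues become uniform in the unit disc. Weak non-Hermiticity means $n=O(1)$. We write $\mathsf P,\mathsf E$ for probability and expectation when, in addition to the matrices, one eigenvalue is marked uniformly at random, and we drop its index.

For $\mathbf c=(1,iv)/\sqrt{1+v^2}$ the coordinate is
$$2w(v)=\sqrt{1+v^2}\,\big(\mathrm{Re}\,Z(v)+iv^{-2}\,\mathrm{Im}\,Z(v)\big).$$
Matrices with a multiple eigenvalue have real codimension two, so all paths considered below avoid them almost surely. In particular $h=Z(0)$ and $a=\lim_{v\to\infty}Z(v)/(iv)$ are well defined.

**Theorem 1.** *There is an absolute constant $c>0$ such that, for every $r<1$, all $N$ and all $1\le\alpha\le\sqrt N$,*
$$\mathsf P\Big(|w(1)|\le r,\ \sup_{\alpha/\sqrt N\le v\le\sqrt N/\alpha}|2w(v)-h-ia|>\alpha^{-c}\Big)\le C_r\,\alpha^{-c}.\tag{2}$$

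The right side does not involve $N$, so $\alpha$ may be a large constant. We deduce (2) from a statement about general paths. Call a $C^2$ path $\mathbf c(u)$ *horizontal* if $|\mathbf c|=|\dot{\mathbf c}|=1$ and $\mathbf c^*\dot{\mathbf c}=0$.

**Theorem 2.** *There is an absolute constant $\gamma>0$ with the following property. For $r<1$ and $K_0<\infty$ there are $C,n_0$ such that every horizontal path on $[u_0,u_*]$ with $|\ddot{\mathbf c}|\le K_0$ and $n(u)\ge n_0$ satisfies*
$$\mathsf E\Big[\mathbf 1_{|w(u_0)|\le r}\min\big(1,\sup_u|w(u)-w(u_0)|\big)\Big]\le C\sqrt I,\qquad I=\int_{u_0}^{u_*}\frac{n(u)^{-\gamma}\,du}{\sqrt{1-|\tau(u)|}}.\tag{3}$$

We begin with exact facts at finite $N$. Put $M=NJ$ and $n_*=N(1-|\tau|^2)\in[n,2n]$. We measure eigenvalues in units of their spacing, $\zeta=Nz/\sqrt n$, and set $Y(\zeta)=M-\sqrt n\,\zeta$. A shift of $\zeta$ by $\ell$ changes $w$ by at most $\ell/\sqrt n$. After multiplying $\mathbf c$ by a constant phase we may assume $\tau\ge0$ at any one chosen time.

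A matrix is *standard* if its entries are independent centred complex Gaussians of variance one, and $\|\cdot\|_2$ is the Hilbert–Schmidt norm. In law $M=X+\sqrt n\,G_0$, where $X$ is $N\sqrt\tau$ times a GUE matrix and $G_0$ is standard and independent of $X$. The density of $M$ is proportional to $\exp\{-(\mathrm{Tr}MM^*-\tau\,\mathrm{Re\,Tr}M^2)/n_*\}$. Its logarithmic derivative in $\bar M$ is $-\Theta$, where, for every $\zeta$,
$$\Theta=(M-\tau M^*)/n_*=w+(Y-\tau Y^*)/n_*.\tag{4}$$

The eigenvalues are determinantal, and their kernel is a truncation of Mehler's series for a Ginibre kernel [3]. Hence their correlation functions are at most those of the Ginibre process of density $1/(\pi(1+\tau))$:
$$\mathcal R_k\le1,\qquad \mathcal R_2(\zeta,\zeta')\le|\zeta-\zeta'|^2.\tag{5}$$

Let $e$ be a unit eigenvector for the marked eigenvalue $\zeta_0$. In the decomposition $\mathbb Ce\oplus e^\perp$,
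$$Y(\zeta)=\begin{pmatrix}\sqrt n(\zeta_0-\zeta)&\rho^*\\0&Y'(\zeta)\end{pmatrix}.\tag{6}$$
Write $Y'=Y'(\zeta_0)$, let $W=Y'^{-1}$ be extended by zero on $e$, and put $\sigma'=1/\|W\|$. The Jacobian of this partial Schur decomposition is a constant times $|\det Y'|^2$ [13]. Given $\zeta_0$ and $e$, the vector $\rho$ therefore has independent centred Gaussian entries of variance $n_*$. It is independent of $Y'$, whose law is Gaussian weighted by $|\det Y'|^2$. The spectral projector is $P=e(e^*-\rho^*W)$.

On a horizontal path $\dot{\mathbf c}=\omega(\bar{\mathbf c}-\tau\mathbf c)/\varsigma$, where $\varsigma=\sqrt{1-\tau^2}$ and $|\omega|=1$. Thus $\dot J=\omega\varsigma\Theta^*$ and
$$\dot\tau=2\omega\varsigma,\qquad \dot z=\omega\varsigma(\bar w-V),\qquad V=\rho^*W\rho/n_*.\tag{7}$$
The conditional mean of $|V|^2$ is $|\mathrm{Tr}W|^2+\|W\|_2^2$, and we have
$$\mathsf E|\bar w+\mathrm{Tr}W|^2=1/n_*,\qquad \mathsf E|w|^2\le C/\varsigma^2,\qquad \mathsf E\|W\|_2^2\le N/n.\tag{8}$$
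For the first relation, the joint eigenvalue density $\mathcal P$ satisfies $\partial_z\bar\partial_z\mathcal P=N^2(|\bar w+\mathrm{Tr}W|^2-1/n_*)\mathcal P$, which integrates to zero. The second follows from $w=e^*\Theta e$ and the bounded moments of $\|H\|,\|A\|$. For the third we follow [14]. Given $X,\zeta_0,e$, and before weighting, the mean of $|\det Y'|^2$ is at least $n$ times the mean squared norm of the cofactors of any row; now sum over the rows. Equations (7) and (8) give, for every $|\tau|<1$,
$$\mathsf E|\dot z|^2\le C.\tag{9}$$

Our next task is to obtain estimates that depend on $n$ but not on $N$. *Bulk* means $|w|\le r$ for a fixed $r<1$, which may be increased finitely many times. We write $\xi\prec a$ if $\|\xi\|_{L^p}\le C_{p,\epsilon}n^\epsilon a$ for all $p<\infty$ and $\epsilon>0$, uniformly in $N$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-p})$ for every $p$.

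We use three rules without further comment. First, a maximum of $n^C$ quantities that are uniformly $\prec a$ is $\prec a$. Second, if $\xi\prec a$ and $\mathbb P(\mathcal E)\prec q$ with $q\ge n^{-C}$, then $\mathbb E|\xi|\mathbf 1_{\mathcal E}\prec aq$. Third, the bulk is covered by $O(N)$ unit squares, whose eigenvalue counts have bounded moments by (5). So an estimate valid for an eigenvalue chosen at random from each square also holds under $\mathsf P$ restricted to the bulk.

Let $\sigma_1$ be the least singular value of $Y$, and put
$$R_\eta=(\eta^2+Y^*Y)^{-1},\quad\tilde R_\eta=(\eta^2+YY^*)^{-1},\quad F_\eta=R_\eta Y^*,\quad b_\eta=\mathrm{Tr}F_\eta,$$
with $B=R_1$ and $\tilde B=\tilde R_1$.

**Lemma 1.** *In the bulk, $\mathrm{Tr}R_\eta\prec1/\eta$ for $\eta\ge1$. For $n^\epsilon\le\eta\le n$ we have $\mathrm{Tr}R_\eta\ge c_r/\eta$ w.o.p., and $b_\eta+\bar w\prec n^{-1/2}+\eta^{-1}+\eta/n$. The bounds on $\mathrm{Tr}R_\eta$ hold uniformly on bounded discs of $\zeta$, and persist under compression to a subspace of bounded codimension.*

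*Proof.* For a matrix function $U(M)$ let $\mathcal I(U)=\mathrm{Tr}\,\Theta U-\sum_{ab}\partial U_{ba}/\partial\bar M_{ab}$. Apply Meyer's dimension-free inequality for the Gaussian divergence [15] separately to the Hermitian and anti-Hermitian parts of $M$, whose entries have variance at least $n/2$. For $1<p<\infty$ it gives
$$\|\mathcal I(U)\|_{L^p}\le C_p\big\|\,n^{-1/2}\|U\|_2+\|\nabla U\|_2\big\|_{L^p}.$$
Put $\nu=\eta\mathrm{Tr}R$. We have
$$dR=-R\,dY^*F^*-F\,dY\,R,\qquad dF=\eta^2R\,dY^*\tilde R-F\,dY\,F.$$

For $U=R/\mathrm{Tr}R$ we have $\|U\|_2\le1$ and $\|\nabla U\|_2\le C/\eta$. The sum in $\mathcal I(U)$ equals $-\bar b+O(1/\eta)$. By (4),
$$w+\bar b+\lambda(\bar b-\tau b)=\epsilon_1\prec n^{-1/2}+\eta^{-1},\qquad\lambda=\eta/(n_*\nu).\tag{10}$$
Separating real and imaginary parts shows that $k|b|^2\le|w-\epsilon_1|^2$, where $k=1+\lambda(1-\tau^2)$.

Next let $\epsilon_2=\mathcal I(F)+\tau\overline{\mathcal I(F^*)}$. Since $\Theta+\tau\Theta^*=J$, we find $\epsilon_2=1-\eta\nu/N+zb-\nu^2+\tau b^2$. Substituting (10),
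$$\nu^2+\eta\nu/N=1-k|b|^2+b(\epsilon_1+\tau\bar\epsilon_1)-\epsilon_2.\tag{11}$$
Both $\|F\|_2^2$ and $\|\nabla F\|_2$ are at most $C\nu/\eta$. So (11) gives $\|\nu^2\|_{L^p}\le C_p(1+\|\nu\|_{L^p})$, and hence $\nu\prec1$. For $n^\epsilon\le\eta\le n$ the right side of (11) is at least $(1-r^2)/2$ w.o.p., so $\nu\ge c_r$. The estimate of $b$ then follows from (10).

Finally, $\log\mathrm{Tr}R_\eta$ is $2\sqrt n$-Lipschitz in $\zeta$, so a net gives uniformity. Deleting a row and a column changes $\mathrm{Tr}R_\eta$ by $O(\eta^{-2})$. ∎

We shall use the following consequence of hypercontractivity [15]. If a Gaussian law is weighted by a nonnegative polynomial of bounded degree, the weighted mean of any function is at most a constant times its unweighted $L^2$ norm.

**Lemma 2.** *(i) Let $M_1,M_2$ be linear combinations of independent GUE matrices, each distributed as above with effective dimension comparable to $n$. Suppose $|\mathbb E(M_1)_{12}(M_2)_{21}|\le N-n/2$. At bulk points, for $\eta,\eta'\ge1$,*
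$$\mathrm{Tr}\,R_{1,\eta}\tilde R_{2,\eta'}\prec\frac1{\eta\eta'\max(n,\eta,\eta')}.$$
*The same holds under $\mathsf P$ in the bulk for $Y_1=Y_2=Y'(\zeta_0+\xi)$, $|\xi|\le3$.*

*(ii) Suppose $M=M_0+\sqrt\varkappa\,G$, where $0<\varkappa\le n$ and $G$ is standard and independent of $M_0$ and of a unit vector $x$. At bulk points, $x^*Bx\prec1/\varkappa$ and $x^*\tilde Bx\prec1/\varkappa$.*

*Proof.* Let $Y''$ be $Y$ with its first row and column removed, and let $\xi^*$ be the first row without its first entry. Dropping the first column and taking a Schur complement gives
$$(\tilde R_\eta)_{11}\le\eta^{-2}(1+\xi^*R''_\eta\xi)^{-1}.$$
Suppose that, conditionally on data which include $Y''$, the entries of $\xi$ are independent Gaussians with any means and variance at least $\varkappa$. Their Laplace transform gives
$$\mathbb P\big(\xi^*R''_\eta\xi\le\varkappa\mathrm{Tr}R''_\eta/4\big)\le\exp(-\eta^2\mathrm{Tr}R''_\eta/4).$$
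By Lemma 1, $(\tilde R_\eta)_{11}\prec1/(\eta\varkappa)$ for $n^\epsilon\le\eta\le n$. The bound $\tilde R_\eta\le n^{2\epsilon}\tilde R_{n^\epsilon}$ extends this to $1\le\eta\le n$. Rotating $x$ to the first basis vector, and also taking adjoints, proves (ii).

In (i), the case $\max(\eta,\eta')>n$ follows from Lemma 1 and $\|R_\eta\|\le\eta^{-2}$. Otherwise sample a Gaussian vector $x$ with covariance $R_{1,\eta}$. Then $|x|^2\prec1/\eta$, and the trace is the conditional mean of $x^*\tilde R_{2,\eta'}x$. By unitary invariance we may take $x$ along the first basis vector. Given $x$, the Gaussian law of the matrices is weighted by
$$\det(\eta^2+Y_1^*Y_1)\,e^{-|Y_1x|^2}.$$
Condition also on the first column of $M_1$ and on both minors. The exponential is now constant, and the determinant is quadratic in the first row of $M_1$. Before weighting, the first row of $M_2$ has conditional variance at least $n/2$. The preceding argument therefore gives $(\tilde R_{2,\eta'})_{11}\prec1/(n\eta')$, which proves (i). For $Y'$, condition on $\zeta_0$ and $e$ as well; the weight only gains another quadratic factor. ∎

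Two consequences will be needed. For $0<\eta\le1$, in the bulk,
$$\mathrm{Tr}\,F_{1,\eta}F_{2,\eta}\prec\eta^{-4}n^{-1},\qquad b_\eta+\bar w\prec\eta^{-4}n^{-1/3}.\tag{12}$$
The first trace is at most $\eta^{-4}(\mathrm{Tr}\tilde B_1^{1/2}B_2^{1/2}+\mathrm{Tr}\tilde B_2^{1/2}B_1^{1/2})$ in modulus. Use $B^{1/2}\le\int_1^\infty R_\eta\,d\eta$ and Lemma 2(i). For the second bound, note that
$$|\partial_\eta b_\eta|\le2\eta\|F_\eta\|_2(\mathrm{Tr}R_\eta\tilde R_\eta)^{1/2}.$$
This is $\prec(n\eta)^{-1/2}$ for $\eta\ge1$ and $\prec\eta^{-3}n^{-1/2}$ for $\eta\le1$. Integrate down from $\eta=n^{1/3}$, where Lemma 1 applies.

**Lemma 3.** *Let a square matrix $Y$ have density proportional to $|\det Y|^{2m}\exp(-\|Y-Y_0\|_2^2/\varkappa)$, with $m\in\{0,1\}$ and arbitrary $Y_0$. Put $K=2+\mathrm{Tr}B$ and $\varkappa_1=\min(1,\varkappa)$. For $\epsilon>0$ and $k\le\infty$,*
$$\mathbb P(\sigma_1\le\epsilon,\ K\le k)\le C(\epsilon^2/\varkappa_1)^{1+m}\,\mathbb E[K^9;\,K\le k+1].$$

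*Proof.* The event $\epsilon>\sqrt{\varkappa_1}/K$ is covered by Markov's inequality. Otherwise mark a singular value and write $Y=\mu yx^*+Y''$, with unit vectors $x,y$ and $Y''x=0=Y''^*y$. Let $\sigma_l$ be the unmarked singular values. Given $x,y,Y''$, the Jacobian of the singular value decomposition shows that $\mu\in\mathbb C$ has density proportional to
$$|\mu|^{2m}\prod_l(\sigma_l^2-|\mu|^2)^2\,e^{-|\mu-\mu_0|^2/\varkappa}.\tag{13}$$
Let $K'=2+\sum_l(1+\sigma_l^2)^{-1}\in[K-1,K]$, and restrict to $|\mu|\le\mu_1=\sqrt{\varkappa_1}/K'$. There the factor $e^{-|\mu|^2/\varkappa}$, and the product over $\sigma_l>1$, are each constant up to bounded factors. The angular mean of the remaining exponential increases with $|\mu|$, so omitting it only raises the probability of small $|\mu|$.

The product over $\sigma_l\le1$ is a nonnegative polynomial in $|\mu|^2$ of degree at most $4K'$. By Markov's inequality for polynomials, it exceeds half its maximum on an interval of length $\mu_1^2/(CK'^2)$. So the conditional probability of $|\mu|\le\epsilon$ is at most $C(\epsilon K'/\mu_1)^{2+2m}$. Summing over the at most $2K$ marks with $|\mu|\le\mu_1$ gives the claim. ∎

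Conditioning on $X$, and for $Y'$ also on $\zeta_0,e,\rho$, we obtain in the bulk
$$\mathbb P(\sigma_1\le\epsilon)\le C\epsilon^2,\qquad\mathsf P(\sigma'\le\epsilon)\prec\epsilon^4,\qquad\mathsf E\|W\|_2^3\prec1,\qquad\mathsf E|V|^2\prec1.\tag{14}$$
The last two bounds use $\|W\|_2^2\le(1+\sigma'^{-2})\mathrm{Tr}(1+Y'^*Y')^{-1}$ and (8).

We now turn to the motion, and treat first a stationary model. With $G$ standard and independent of $X,G_0$, let
$$M(t)=X+\sqrt n\,\big(G_0\cos(t/\sqrt n)+G\sin(t/\sqrt n)\big).\tag{15}$$
A *configuration* consists of $X$, $M=M(0)$, $G$ and a marked eigenvalue, whose continuation is $\zeta(t)$. Time shifts preserve $\mathsf P$. At each time $\dot M(t)$ is standard and independent of $X$ and $M(t)$.

**Proposition 4.** *There is an absolute $c_1>0$ such that, for every sufficiently small $\kappa>0$ and $T=\lfloor n^\kappa\rfloor$,*
$$\mathsf P\big(|w(0)|\le r,\ |\zeta(T)-\zeta(0)|\ge T^{1-c_1}\big)\le C_{r,\kappa}T^{-c_1}.$$

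The proof uses four scales,
$$\delta=T^{-1/8},\qquad S=\delta^{-1/35},\qquad L=S^{c_0},$$
together with $T$ itself. Here $c_0$ is a small absolute constant, and exponents written $C$ are absolute. All estimates under $\mathsf P$ are restricted to marked eigenvalues in the bulk at time zero.

The velocity at time zero is
$$\dot\zeta=n^{-1/2}(e^*Ge-\rho^*WGe).\tag{16}$$
By (14) its third moment is $\prec1$. Stopping at the first exit and using stationarity, we get for $t\le T$ and $\ell\le n^{1/4}$
$$\mathsf P\big(\sup_{|t'|\le t}|\zeta(t')-\zeta(0)|>\ell\big)\prec(t/\ell)^3.\tag{17}$$
Thus the trajectory stays within $T^{10}$ of its start, except with probability $\prec T^{-27}$. This exception is negligible in every estimate below.

Any first derivative of $B$, $\tilde B$ or $\min(\sigma_1,1)$ in $(t,\zeta)$ is bounded in norm by $2\|\tilde B^{1/2}\partial Y B^{1/2}\|$. For $\partial Y=-\sqrt n$ this is $\prec1$ by Lemma 2(i). For $\partial Y=\dot M(t)$ it is $\prec1$ by independence and Lemma 1. Morrey's inequality now gives the following.

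**(H)** Over distances $d\in[1/n,1]$ these quantities vary by $\prec d$, uniformly for $|t|\le T$ and $|\zeta-\zeta(0)|\le n^{1/4}$. The same holds for $\min(\sigma_1(Y'(\zeta)),1)$ on $|\zeta-\zeta_0|\le2$.

Combining (H) with Lemma 2(ii) on a net, we find that every unit vector $x$ independent of $G$ satisfies, uniformly in the same region,
$$\|B(t,\zeta)^{1/2}x\|+\|\tilde B(t,\zeta)^{1/2}x\|\prec(1+|t|)^{-1}.\tag{18}$$

To measure the distance from a collision, define the *isolation* $s(t)$. It is the supremum of $\min_{\zeta\in\Gamma}\min(\sigma_1(t,\zeta),1)$ over circles $\Gamma$ of radius at most one that enclose $\zeta(t)$ and no other eigenvalue. We set it to zero at a collision. For an interval $\mathcal J\ni0$ let $s_{\mathcal J}=\inf_{\mathcal J}s$.

A perturbation smaller than $s(t)$ cannot move an eigenvalue across a nearly optimal circle. So $s_{\mathcal J}$ is 1-Lipschitz under perturbations of the path in operator norm. Where $s_{\mathcal J}>0$, the trajectory depends smoothly on the configuration.

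**Lemma 5.** *For $T^{-2}\le d\le1$ and any interval $\mathcal J\subset[-T,T]$ of length $|\mathcal J|\ge d$,*
$$\mathsf P\big(\inf_{\mathcal J}s\le d\big)\prec d\,|\mathcal J|.\tag{19}$$
*Moreover,*
$$\mathsf P\big(s_{[-S,0]}\le4\delta,\ s_{[0,S]}\le4\delta\big)\prec\delta/S.\tag{20}$$

*Proof.* Put $\epsilon_*=n^{2\epsilon}\sqrt d$; we may assume $\epsilon_*\le1$. Suppose $\sigma'\ge\epsilon_*$, and let $\ell=n^{-\epsilon}\epsilon_*$. By (H), w.o.p. $\|Y'(\zeta)^{-1}\|\le2/\epsilon_*$ for $|\zeta-\zeta_0|\le2\ell$. Since $\rho$ is independent of $Y'$, the submean inequality gives $\|\rho^*Y'(\zeta)^{-1}\|\prec\sqrt n/\epsilon_*$ uniformly for $|\zeta-\zeta_0|\le\ell$. Inverting (6) on the circle $|\zeta-\zeta_0|=\ell$ yields
$$\|Y^{-1}\|\prec1/(\ell\epsilon_*)=n^{-3\epsilon}/d.$$
Hence $s>2d$ w.o.p. By (H), the same circle shows $s>d$ at all times within $dn^{-\epsilon}$.

So, up to negligible events, $\inf_{\mathcal J}s\le d$ forces $\sigma'\le\epsilon_*$ at a point of a time grid of mesh $dn^{-\epsilon}$. Now (14) gives (19).

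For (20) take $d=4\delta$. The interval $[-1/S,1/S]$ contributes $\prec\delta/S$, by (19). Excursions beyond $\ell=\delta^{-2/5}$ contribute $\prec S^3\delta^{6/5}$, by (17). What remains requires grid times $t_1\le-1/S$ and $t_2\ge1/S$ with $\sigma'\le\epsilon_*$ at both.

Condition on $X$, on $M(t_2)$ and on its marked eigenvalue. Then $M(t_1)$ is a shifted Gaussian matrix with independent entries of variance at least $S^{-2}$. Count its eigenvalues within $2\ell$ of $\zeta(t_2)$ that have $\sigma'\le\epsilon_*$ and $K(Y')\le n^\epsilon$; the latter condition holds w.o.p. By Lemma 3 and (6), the conditional mean of this count is at most $Cn^{9\epsilon}(\epsilon_*S)^4$ times the conditional mean of the full count. The full count is $\prec\ell^2$ by (5).

Up to factors $n^{C\epsilon}$, each pair of times therefore has probability $\delta^4S^4\ell^2$, and there are $(S/\delta)^2$ pairs. The total is $\prec S^6\delta^{6/5}=\delta/S$. ∎

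The next ingredient is a deformation that rotates the velocity at time zero and barely affects distant times. Write $Y'=\sum_k\sigma_ky_kx_k^*$. Fix a smooth $\phi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Let $\Phi=\sum_k\phi(\sigma_k/L)x_kx_k^*$, and consider the flow
$$Y'\mapsto Y'e^{i\psi\Phi},\qquad \psi\in\mathbb R,$$
with $\zeta_0,e,\rho,X,G$ held fixed. It moves $M$ in the direction
$$D=i\sum_k\phi(\sigma_k/L)\,\sigma_ky_kx_k^*,$$
and we write $\mathcal D$ for the derivative along it.

Take a smooth bulk cutoff $\theta_0(w)$ equal to $1$ for $|w|\le r$, and put
$$\theta=\theta_0(w)\,\phi(\|W\|/L)\,\phi(L^3\|W^2\|),\qquad f=\theta\dot\zeta.$$
The flow multiplies $W$ and $W^2$ by unitary matrices, so $\mathcal D\theta=0$.

**Lemma 6.** *We have $f\prec L$, $\mathcal Df\prec L$ and $\|D\|_2\prec L^2$. Also*
$$\mathsf E|f-i\mathcal Df|+\mathsf E|f-\theta_0\dot\zeta|\prec L^{-1/2}.\tag{21}$$
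*For every bounded locally Lipschitz function $Q$ with $f\,\mathcal DQ$ integrable,*
$$|\mathsf E\,\mathcal D(fQ)|\prec L^Cn^{-1/2}\sup|Q|.\tag{22}$$

*Proof.* The size bounds follow from (16) and Lemma 1. Since $\mathcal DW=-i\Phi W$,
$$\dot\zeta-i\mathcal D\dot\zeta=n^{-1/2}\big(e^*Ge-\rho^*(1-\Phi)WGe\big).$$
Its conditional second moment is at most $1/n+2\sum_{\sigma_k>L}\sigma_k^{-2}\prec1/L$. By Lemma 2(i), $\|W^2\|\prec L^2n^{-1/2}$ when $\|W\|\le2L$. Together with (14) this gives $\mathsf P(\theta\ne\theta_0)\prec L^{-4}$, and (21) follows.

By the polar decomposition, the flow preserves Lebesgue measure on $Y'$ as well as $|\det Y'|$. Integration by parts at fixed $X$ gives
$$\mathsf E\,\mathcal D(fQ)=\mathsf E[\vartheta fQ],\qquad\vartheta=2n^{-1}\mathrm{Re\,Tr}(M-X)^*D.$$
Given $M$, the Gaussian matrix $(M-X)/n$ has mean $\Theta$, and variance at most $1/n$ in each unit direction. It therefore suffices to show that $\theta\,y^*\Theta x\prec L^Cn^{-1/2}$ for each singular triple $(\sigma,y,x)$ of $Y'$ with $\sigma\le2L$.

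Put $\iota=y^*x=\sigma^2x^*W^2y$. On the support of $\theta$ we have $|\iota|\le1/2$ and $\iota\prec L^4n^{-1/2}$. Let $\hat x=x-\iota y$, $\hat y=y-\bar\iota x$ and $m=x^*Y'y/n_*$. By (4),
$$y^*\Theta x=-\tau\bar m+O(|\iota|+L/n),\qquad\hat x^*\Theta\hat y=m-\tau\bar\iota^2\bar m+O(|\iota|+L/n).$$

Adding a multiple of $\hat x\hat y^*$ to $Y'$ preserves the triple. By (6) and the Jacobian used in (13), the conditional law along this complex line is Gaussian, weighted by a nonnegative polynomial of degree at most six. The Gaussian exponent has Hessian $O(1/n)$, and its antiholomorphic derivative is $-\hat x^*\Theta\hat y$. Summing over the $\prec L$ triples, we obtain $\hat x^*\Theta\hat y\prec Ln^{-1/2}$. The second displayed identity now bounds $m$, and the first bounds $y^*\Theta x$. ∎

*Proof of Proposition 4.* At fixed $X$, give the perturbations $(E,E')$ of $(M,G)$ the norm $(\|E\|_2^2+S^2\|E'\|_2^2)^{1/2}$. Then $s_{[-S,0]}$ is $\sqrt2$-Lipschitz, and the marked eigenvalue is single valued on balls of radius $s_{[-S,0]}/2$.

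The Lasry–Lions regularization [16] turns a Lipschitz function on a Euclidean space into a $C^{1,1}$ function. It is local, and its constants do not depend on the dimension. Apply it, at scale a small multiple of $\delta$, to a Lipschitz cutoff of $s_{[-S,0]}$. We obtain $\chi$ with values in $[0,1]$ such that
$$\chi=0\ \text{ if }s_{[-S,0]}\le\delta,\qquad\chi=1\ \text{ if }s_{[-S,0]}\ge4\delta,$$
and $\|\nabla\chi\|\le C/\delta$, $\|\nabla^2\chi\|\le C/\delta^2$. Define
$$f_+=if\,\mathcal D\chi,\qquad f_-=\chi f+f_+.$$
Then $f_\pm\prec L^C/\delta$, and $\mathsf E|f-(f_--f_+)|\prec LS\delta$ by (19). We shall show that $f_-$ is almost uncorrelated with the past and $f_+$ with the future. Three preliminary bounds are needed.

*(a) Regularity:* $\|\nabla f_\pm\|\prec L^C\delta^{-3}$.

On the support of $f_\pm$ choose a circle $\Gamma$, depending only on $M$ and the mark, on which $\|Y^{-1}\|\le2/\delta$. Perturb $M$ by $E$, with $\|E\|\le\delta/100$. On $\Gamma$ we then have $\|Y_E^{-1}\|\le3/\delta$ and $\|Y_E^{-1}\|_2\prec1/\delta$. The maximum principle for $Y'_E(\zeta)^{-1}$ gives the same two bounds for $W_E$.

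Since $de=-W\,dM\,e$, the eigenvector is Lipschitz with constant $C/\delta$. Normalize it by $e^*e_E=1$. Then $(1-e_Ee^*)W_E$ is holomorphic in $E$, by Cauchy's formula on $\Gamma$, and $W_E$ is its projection onto $e_E^\perp$. Cauchy's estimate gives $\|dW\|_2\prec\delta^{-2}\|dM\|_2$.

The matrix $D$ arises by applying a $CL^2$-Lipschitz function to the singular values of $W^*$, so $\|dD\|_2\le CL^2\|dW\|_2$. Finally,
$$\dot\zeta=-\frac1{2\pi i}\oint_\Gamma\mathrm{Tr}\,Y^{-1}G\,d\zeta.$$
As $G$ is independent of $M$, this has gradient $\prec\delta^{-2}$. The product rule gives (a).

*(b) Smooth dependence.* Write $f_\pm(t)$ and $D(t)$ for the values in the configuration shifted by $t$. We claim
$$\mathsf E\Big[|f|\,\frac1T\int_{-T}^T|\mathcal D(f_\pm(t))|\,dt\Big]\prec L^C\delta^{-3}T^{-1/2}\le L^C\delta.\tag{23}$$
The flow moves $M(t)$ by $D\cos(t/\sqrt n)$ and $\dot M(t)$ by $O(n^{-1/2})D$. The latter contribution is negligible. Shift time by $-t$ and put $E(t)=|f(t)|D(t)$. By Cauchy–Schwarz the left side is at most a constant times
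$$\mathsf E\,\|\nabla f_\pm\|\Big(T^{-2}\iint|\mathrm{Tr}E(t)^*E(t')|\,dt\,dt'\Big)^{1/2}.$$
Each left singular vector $y$ in $D(t)$ satisfies $\|Y(t,\zeta(t))^*y\|\le2L$. By (18), its overlap with a left singular vector in $D(0)$ is $\prec L/(1+|t|)$. Hence $\mathsf E|\mathrm{Tr}E(0)^*E(t)|\prec L^C/(1+|t|)$, and (23) follows from (a).

*(c) Late collisions.* Let $\chi_{\mathcal J,d}=\min(1,(s_{\mathcal J}/d-1)_+)$. Where $\sigma_1\le1$, the derivative of $\sigma_1(t,\zeta)$ along the flow is at most $2\|\tilde B^{1/2}DB^{1/2}\|$. Near the trajectory this is $\prec L^C(1+|t|)^{-2}$, by (18).

Only times with $s(t)\le2d$ enter the derivative of $\chi_{\mathcal J,d}$. Take $d=T^{-2}$ and apply (19) to unit intervals:
$$\mathsf E\big[|f\,\mathcal D\chi_{[0,T],d}|;\ s_{[0,S]}\ge\delta\big]\prec\frac{L^C}d\sum_{m\ge S-1}\frac d{m^2}\prec\frac{L^C}S.\tag{24}$$
The same bound holds for negative times.

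Now let $\Psi(x)=\sqrt{1+|x|^2}-1$ on $\mathbb C$. Its gradient is bounded by one and is 1-Lipschitz. For $0\le t\le T$ put
$$Q_-=\overline{\nabla\Psi}\Big(\frac1T\int_{-t}^0f_-\Big),\qquad Q_+=\overline{\nabla\Psi}\Big(\frac1T\int_0^tf_+\Big).$$
We claim that
$$|\mathsf Ef_-Q_-|+|\mathsf Ef_+Q_+|\prec L^{-1/2}+L^C/S.\tag{25}$$

For the first term, insert the factor $\chi'=\chi_{[-T,0],T^{-2}}$. By (19) this costs $\prec L^C/(\delta T)$, and it makes $Q_-\chi'$ locally Lipschitz. We have
$$f_-=\mathcal D(i\chi f)+\chi(f-i\mathcal Df).$$
By (21) and (22), it remains to bound $\mathsf E|\chi f\,\mathcal D(Q_-\chi')|$. The factor $\chi$ enforces $s_{[-S,0]}\ge\delta$, so (23) and (24) give the bound $L^C/S$.

For the second term, insert $\chi''=\chi_{[0,S],\delta}\,\chi_{[0,T],T^{-2}}$. Since $f_+$ vanishes when $s_{[-S,0]}>4\delta$, (19) and (20) bound the cost by $L^C\delta^{-1}(\delta/S+1/T)$. We have
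$$f_+=\mathcal D\big(i(\chi-1)f\big)+i(1-\chi)\mathcal Df,$$
and the last term has $L^1$ norm $\prec LS\delta$. By (22), it remains to bound $\mathsf E|(1-\chi)f\,\mathcal D(Q_+\chi'')|$. The derivative of $\chi_{[0,S],\delta}$ contributes $\prec L^C\delta^{-1}\cdot\delta/S$, by (20). The other two derivatives are covered by (23) and (24). This proves (25).

Differentiate $\Psi(T^{-1}\int_0^tf_-)$ in the upper limit, and $\Psi(T^{-1}\int_t^Tf_+)$ in the lower limit. By stationarity,
$$\mathsf E\,\Psi\Big(\frac1T\int_0^Tf_\pm\Big)=\frac1T\int_0^T\mathrm{Re}\,\mathsf E[f_\pm Q_\pm]\,dt.$$
Choose $c_0$ so small that the right side of (25) is $O(L^{-1/2})$. Since $|x|\le C(\Psi+\sqrt\Psi)$, the time averages of $f_\pm$ have $L^1$ norm $\prec L^{-1/4}$. By (21), so does the time average of $\theta_0\dot\zeta$.

Take $\theta_0=1$ on a slightly larger bulk. By (17), $\theta_0=1$ along the trajectory, up to a negligible event. Since $L$ is an absolute positive power of $T$, Markov's inequality completes the proof. ∎

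We next carry this estimate over to a horizontal path, where $\dot J$ is a function of $J$.

**Proposition 7.** *There are absolute $\kappa,c_2>0$ such that, on a path as in Theorem 2, with $n=n(u)$ and $T=\lfloor n^\kappa\rfloor$,*
$$\mathsf P\Big(|w(u)|\le r,\ |w(u+T/\sqrt N)-w(u)|\ge6T^{1-c_1}/\sqrt n\Big)\le CT^{-c_2}.$$

*Proof.* Take $\tau(u)\ge0$, and use the time $t$ defined by $u+t/\sqrt N$. Put $t_i=iT^{-6}$ for $0\le i\le T^7$. We compare the matrices $M_i$ at these times with those of (15). There are two covariances, $\mathbb E(M_i)_{12}\overline{(M_j)_{12}}$ and $\mathbb E(M_i)_{12}(M_j)_{21}$. Let $\mathsf a_{ij}$ and $\mathsf b_{ij}$ be their differences between the two models.

In both models the first covariance is $N-(t_i-t_j)^2/2+O(T^4n^{-1/2})$; for the path this follows from horizontality. By (7), $|\mathbf c\cdot\dot{\mathbf c}|=\varsigma$. Therefore
$$\mathsf a_{ii}=0,\qquad|\mathsf a_{ij}|\le CT^4n^{-1/2},\qquad|\mathsf b_{ij}|\le CT\sqrt n.$$

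Interpolate the covariances linearly, using independent copies of the two models. For a base point $w_0$ in the bulk, use the moving frame
$$Y_i(\xi)=M_i-N(w_0+\tau_i\bar w_0)-\sqrt n\,\xi,$$
where $\tau_i$ is the interpolated parameter of $M_i$. Lemmas 1–3 apply throughout the interpolation.

Let $d=T^{-2}$. For $a\in d\mathbb Z^2$ with $|a|\le T^6$, let $N_{i,a}$ be the sum of $\varphi_a(\xi)=\phi(|\xi-a|/d)$ over the zeros of $\det Y_i(\xi)$. Thus
$$N_{i,a}=\frac1{4\pi}\int\Delta\varphi_a\,\log\det Y_i^*Y_i\,d^2\xi.$$
We claim that, for any function $\Xi$ of these variables with bounded first and second partial derivatives, the two expectations differ by $O(T^{-5})$.

First replace the logarithm by $\mathcal L_i=\log\det(\eta^2+Y_i^*Y_i)$, with $\eta=n^{-1/100}$. The difference at each point is at most $C\eta(1+\sigma_1^{-1})\mathrm{Tr}B$. By (14) the total error is $O(T^C\eta)$.

Next differentiate along the interpolation, using Gaussian integration by parts. The terms with second derivatives of $\Xi$ involve $\mathsf a_{ij}\mathrm{Tr}F_iF_j^*$ and $\mathsf b_{ij}\mathrm{Tr}F_iF_j$. By Lemma 1 and (12), they are $\prec T^C\eta^{-4}n^{-1/2}$.

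For the terms with first derivatives, note that $\sum_{ab}\partial_{ab}\partial_{ba}\mathcal L_i=-b_\eta^2$. Together with the motion of the frame this produces
$$-\mathrm{Re}\,\mathsf b_{ii}(b_\eta^2+2\bar w_0b_\eta)=-\mathrm{Re}\,\mathsf b_{ii}\big((b_\eta+\bar w_0)^2-\bar w_0^2\big).$$
The constant disappears because $\int\Delta\varphi_a=0$. The rest is $\prec T^C\eta^{-8}n^{-1/6}$, by (12). For small $\kappa$ the claim follows.

Call $(a_0,\dots,a_{T^7})$ a *chain* if $|a_0|\le2d$, $|a_{i+1}-a_i|\le3d$, and the last point has modulus at least $2T^{1-c_1}$. The function $\max_{\text{chains}}\min_iN_{i,a_i}$ is 1-Lipschitz in the supremum norm. Truncating and mollifying it gives a function $\Xi$ as above, with values in $[0,1]$. We can arrange that $\Xi=1$ when the maximum is at least $1$, and $\Xi=0$ when it vanishes.

In either model, call a bulk eigenvalue *regular* if two conditions hold:

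- In each time step it moves by at most $d$, in every frame based within distance $d$ of its initial position.
- At each $t_i$ its nearest neighbour is farther than $8d$.

By (7), (14) and (16), the speed in these frames has a bound with second moment $\prec1$. With (5), the fraction of irregular eigenvalues is
$$\prec T^7\big(T^{-12}d^{-2}+d^4\big)=2/T.$$

Along the path, $|w(t)-w_0|\le2|\xi(t)|/\sqrt n$. So a regular eigenvalue that makes the displacement in the statement forces $\Xi=1$ for all base points within distance $d$ of it, in $\zeta$ units. These discs are disjoint.

In the model (15), $\Xi\ne0$ requires a sequence of eigenvalues that starts within $4d$ of the base point and has steps at most $7d$. If the first one is regular, this sequence is its trajectory, and it moves by at least $T^{1-c_1}$.

Integrate over base points in the bulk, whose area is $O(N)$, and divide by $Nd^2$. By Proposition 4, the probability in question is $\prec T^{-c_1}+T^{-1}+d^{-2}T^{-5}$. ∎

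It remains to add up the scales.

*Proof of Theorem 2.* Put $u_{i+1}=u_i+T_i/\sqrt N$, with $n_i=n(u_i)$ and $T_i=\lfloor n_i^\kappa\rfloor$; the last step may be incomplete. By (7), $n$ changes by a factor $1+o(1)$ in one step. Let $\lambda_i$ be the integral of $(1-|\tau|)^{-1/2}$ over step $i$. For a complete step $\lambda_i\asymp T_i/\sqrt{n_i}$.

Fix $r'\in(r,1)$, and let $\ell_i$ be the integral of $|\dot w|\mathbf 1_{|w|\le r'}$ over step $i$. In the bulk, (1) and (7) give $|\dot w|\le C(1+|V|)(1-|\tau|)^{-1/2}$. By (14), $\mathsf E\ell_i^2\le Cn_i^\epsilon\lambda_i^2$.

Let $\mathcal E_i$ be the event of Proposition 7 at $u_i$, with $r'$ in place of $r$. Until the first exit from $|w|\le r'$,
$$|w(u)-w(u_0)|\le\sum_{i\text{ complete}}\big(6T_i^{1-c_1}n_i^{-1/2}+\ell_i\mathbf 1_{\mathcal E_i}\big)+\Big(\sum_i\ell_i^2\Big)^{1/2}.$$
By Cauchy–Schwarz, the right side has mean at most $C(I+\sqrt I)$ for a small absolute $\gamma$. An exit requires it to reach $r'-r$, so Markov's inequality bounds the exit probability by $C(I+\sqrt I)$ as well. Since the left side of (3) is at most one, (3) follows. ∎

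*Proof of Theorem 1.* We may assume that $\alpha$ is large. The path $\mathbf c=(\cos u,i\sin u)$, with $v=\tan u$, is horizontal, and $\tau=\cos2u$. Put $v_-=\sqrt{\alpha/N}$, so that $v_-\le\alpha/\sqrt N$ and $v_-\le\alpha^{-1/2}$.

For $v_-\le v\le1$ we have $n=2N\sin^2u\ge\alpha$, and
$$I\le C\int_{v_-/2}^{\pi/4}(Nu^2)^{-\gamma}\,\frac{du}u\le C\alpha^{-\gamma}.$$
The range $1\le v\le1/v_-$ is symmetric. Apply Theorem 2 in both directions from $v=1$. It shows that $w(v)$ stays within $\alpha^{-\gamma/4}$ of $w(1)$, except with probability $C\alpha^{-\gamma/4}$.

By (9), the eigenvalue of $J$ at $v_-$ differs from $h$ by at most $Cv_-$ in mean. Its real part is $(1+\tau)\mathrm{Re}\,w$, where $\tau=1-O(v_-^2)$. Likewise the eigenvalue at $1/v_-$ differs from $ia$ by at most $Cv_-$ in mean, and its imaginary part is $(1-\tau)\mathrm{Im}\,w$, where $\tau=-1+O(v_-^2)$. Markov's inequality gives (2). ∎

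Let us draw the consequences. By the circular law, the condition $|w(1)|\le r$ excludes a fraction tending to $1-r^2$. Letting $r\to1$ slowly, we obtain the statement of the abstract for any sequence $\alpha\to\infty$. At $v=\alpha/\sqrt N$ it reads
$$a_j\approx N\,\mathrm{Im}\,Z_j/\alpha^2.$$
A width measured on the scale of the level spacing thus predicts where the level arrives in the spectrum of $A$. Its position in the Ginibre disc is approximately $(h_j+ia_j)/2$, and the empirical law of $h_j+ia_j$ converges in probability to the uniform law on the disc of radius two.

The condition $\alpha\to\infty$ cannot be dropped. For fixed $\alpha$, the limiting density found in [3] is positive at every height, so a positive fraction of the eigenvalues have $|\mathrm{Im}\,w|>2$. On the other hand, $|a_j|\le2+o(1)$.

Theorem 2 also identifies the result of continuing the levels along other paths.

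**Corollary 8.** *Let $\lambda(u)$ be a fixed regular $C^2$ path in the open upper half-plane, apart from two real endpoints, where it meets the axis transversally. Continue the eigenvalues of $(H+\lambda A)/\sqrt{1+|\lambda|^2}$ along it, from $x_j$ to $x_j'$. Then the empirical law of $(x_j,x_j')$ converges in probability to that of $(2\,\mathrm{Re}\,w,\ 2\,\mathrm{Re}\,e^{i\varphi}w)$, where $w$ is uniform in the unit disc and*
$$\varphi=\int\frac{\mathrm{Im}(\bar\lambda\,d\lambda)}{1+|\lambda|^2}.$$

*Proof.* Let $\varphi(u)$ be the running integral. The path $\mathbf c=e^{-i\varphi(u)}(1,\lambda)/\sqrt{1+|\lambda|^2}$ is horizontal after reparametrization. Near either end, $1-|\tau|$ is comparable to the squared distance from that end.

Remove pieces of length $N^{-1/4}$ at both ends; by (9) they contribute $o(1)$. On the remainder $I\to0$. By Theorem 2 and the elliptic law at an interior point, all but $o(N)$ of the $w_j$ are asymptotically constant, and they are uniform in the disc. At the start $\tau=1$, so $x\approx w+\bar w$. At the end $\tau=e^{-2i\varphi}$ and the eigenvalue of $J$ is $e^{-i\varphi}x'$. Now use (1). ∎

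The angle $\varphi$ is half the signed spherical area between the path and the real axis. On the macroscopic scale, then, the monodromy acts as a rigid rotation of the disc whose projection is the semicircle law.

Finally, we note the limits of these results. They concern Gaussian matrices and typical eigenvalues, and the power bound is confined to the bulk. The exponent in (2) is very small; a random-walk heuristic suggests errors of order $\alpha^{-1/2}$, which we have not proved. The Hall–Ho conjecture for the heat flow is not addressed here.

In conclusion, for a GUE pair the regime of weak non-Hermiticity does more than interpolate between two kinds of statistics. It supplies a typical real level with a second coordinate, and that coordinate is conserved, to leading order, through the rest of the crossover.

---

[1] J. Ginibre, J. Math. Phys. **6**, 440 (1965).

[2] V. L. Girko, Theory Probab. Appl. **30**, 677 (1986); H.-J. Sommers, A. Crisanti, H. Sompolinsky and Y. Stein, Phys. Rev. Lett. **60**, 1895 (1988).

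[3] Y. V. Fyodorov, B. A. Khoruzhenko and H.-J. Sommers, Phys. Rev. Lett. **79**, 557 (1997); arXiv:cond-mat/9703152.

[4] G. Akemann, M. Cikovic and M. Venker, arXiv:1610.06517; Y. Ameur and S.-S. Byun, arXiv:2101.03832; M. Osman, arXiv:2310.15001.

[5] G. Akemann, M. Duits and L. D. Molag, arXiv:2412.15854.

[6] P. Bourgade, G. Cipolloni and J. Huang, arXiv:2409.02902; Y. V. Fyodorov and B. Lacroix-A-Chez-Toine, arXiv:2606.20824; Y. V. Fyodorov, arXiv:2609.13434.

[7] O. Bohigas, J. X. De Carvalho and M. P. Pato, arXiv:1210.7753.

[8] T. Grøsfjeld, B. Shapiro and K. Zarembo, arXiv:1806.08732; C. Vargas, arXiv:2503.17178.

[9] G. Dubach and L. Erdős, arXiv:2108.13694.

[10] B. C. Hall and C.-W. Ho, arXiv:2202.09660.

[11] J. T. Chalker and B. Mehlig, Phys. Rev. Lett. **81**, 3367 (1998); P. Bourgade and G. Dubach, Probab. Theory Relat. Fields **177**, 397 (2020).

[12] T. J. Lyons and W. A. Zheng, Astérisque **157–158**, 249 (1988).

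[13] A. Edelman, E. Kostlan and M. Shub, J. Amer. Math. Soc. **7**, 247 (1994); for the complex case see Lemma 2.3 of Osman [4].

[14] D. Armentano, C. Beltrán, P. Bürgisser, F. Cucker and M. Shub, J. Eur. Math. Soc. **20**, 1375 (2018).

[15] D. Nualart, *The Malliavin Calculus and Related Topics*, 2nd ed. (Springer, 2006), Secs. 1.4 and 1.5.

[16] J.-M. Lasry and P.-L. Lions, Israel J. Math. **55**, 257 (1986).
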